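\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\den}[1]{\langle #1\rangle}
\begin{document}
\title{Fragmentation of Optimal Bisections\\ in Random Graphs of Large Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum bisection divides the $n$ vertices of a graph into two halves
joined by as few edges as possible. In an Erd\H{o}s--R\'enyi graph of mean
degree $\alpha<2\log 2$, the minimum bisections form a single cluster with
high probability. Percus, Istrate, Gon\c{c}alves, Sumi and Boettcher
speculated that at large $\alpha$ they break into several clusters. We
prove that this happens with probability bounded away from zero, for every
sufficiently large constant $\alpha$. With probability at least
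$c/\sqrt\alpha$, the exactly optimal bisections fall into two families at
Hamming distance at least $cn/\sqrt\alpha$, and the expected size of the
largest such gap is $\Theta(n/\sqrt\alpha)$. At the same degrees, a gap
appears with high probability in any diverging time window of the random
graph process. With high probability, the number of well-separated
bisections within $K$ edges of the optimum is at least exponential in $K$,
provided that $K\to\infty$ and $K=o(n)$. Finally, with probability bounded
away from zero, relocating one edge moves the whole set of optima by a
linear distance.
\end{abstract}

\section{Introduction}

Graph bisection is a basic task in circuit layout, parallel computing and
network analysis. One must divide the $n$ vertices of a graph into two
halves, with as few edges as possible running between them. The least
possible number $w$ of such edges is the {\em bisection width\/}, and
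computing it is NP-hard.

In physical terms, optimal bisections are the ground states of an Ising
ferromagnet whose magnetization is held at zero. On a random graph the
constraint causes frustration, and since the work of Fu and
Anderson~\cite{FA} the model has been expected to behave like a spin glass.
The signature of a spin glass is {\em replica symmetry breaking\/} (RSB):
there are macroscopically different states whose energies differ by a
bounded amount~\cite{MP}. Here the energy is an integer, so such states
should sometimes be tied exactly.

We work with the ensemble ${\cal G}_{np}$ at constant mean degree
$\alpha=p(n-1)$. The width becomes extensive at $\alpha=2\log2$~\cite{LM}.
Percus, Istrate, Gon\c{c}alves, Sumi and Boettcher~\cite{PIGSB} call the
problem {\em replica symmetric\/} if, for every $r>0$, with high probability
any two optimal bisections are joined by a chain of optimal bisections whose
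steps each move at most $rn$ vertices. They show that this holds below
$2\log2$, and argue that it persists somewhat above. They also speculate,
noting that they have no direct evidence, that at large enough degree
extensive gaps open between the optima. The cavity calculation of \v{S}ulc
and Zdeborov\'a~\cite{SZ} places the glass transition at
$\alpha\approx1.472$.

The established rigorous methods do not settle this question. Clustering in
satisfiability and coloring~\cite{MMZ,AC} and in hypergraph
cuts~\cite{CGPR} is proved by showing that some range of distances carries
an extensive penalty. No such overlap gap is expected in the
Sherrington--Kirkpatrick (SK) model, which is the large-degree limit of
bisection. Assuming there is none, local algorithms come close to the
optimum on random regular graphs of large degree~\cite{AMS}. Dembo,
Montanari and Sen~\cite{DMS} expressed $w$ in terms of the SK ground state
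energy. That model has infinite-step RSB~\cite{ACZ} and many near-optimal
valleys~\cite{Cha,CHL}, and Chen and Panchenko~\cite{CP} used comparisons of
this kind to prove disorder chaos in diluted models of large degree. But the
comparisons have errors proportional to $n$, so they cannot tell an optimal
bisection from a nearly optimal one.

We prove that replica symmetry, in the sense of~\cite{PIGSB}, fails at every
sufficiently large constant $\alpha$. With probability bounded away from
zero, the exact optima form at least two clusters at linear distance, and we
find the order of the expected gap (Theorem~\ref{th:main}). At these degrees
such a gap appears with high probability while any diverging number of edges
is added (Theorem~\ref{th:process}). With high probability there are also
exponentially many, in $K$, well-separated bisections of width at most
$w+K$, for $K=o(n)$ diverging arbitrarily slowly (Theorem~\ref{th:valleys}).
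Exponential growth of this kind is a working assumption of the
zero-temperature cavity method~\cite{MP}. We do not locate the onset of
fragmentation, and we do not prove that a single graph is fragmented with
high probability.

The proofs use the leading behavior of $w$ and one principle: a newly added
edge is statistically indistinguishable from an old one. This is Mecke's
formula, and it is a relative of the stochastic stability of Aizenman and
Contucci~\cite{AiC}. The link between frozen variables and the cost of a new
constraint is familiar from work on backbones and spines~\cite{BBCKW,IBP}.
One of our steps follows the physical idea of marginal stability~\cite{MW},
that soft excitations cannot be too dense without becoming collective.

Section~\ref{sec:width} examines how the width responds to one edge, and
deduces that many vertices are not frozen. Section~\ref{sec:cluster} shows
that these vertices must move in large rigid blocks, and derives the cluster
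structure. Section~\ref{sec:discussion} gives an algorithmic consequence and
describes what remains open.

\section{Bisection Width}
\label{sec:width}

Let $V$ be a set of $n$ vertices, with $n$ even. A {\em bisection\/} is a
vector $\sigma\in\{\pm1\}^V$ with sum zero. It {\em cuts\/} the pair $uv$ if
$\sigma_u\ne\sigma_v$, and its width in a graph $G$ is the number of edges
that it cuts. Write $w(G)$ for the minimum width and $\Opt(G)$ for the set
of {\em optima\/}, the bisections that attain it. Let $h(\sigma,\tau)$ be
the fraction of vertices where $\sigma$ and $\tau$ differ. Since $\sigma$
and $-\sigma$ describe the same partition, the relevant distance is
$d=\min(h,1-h)$.

Put $u$ and $v$ in the same {\em block\/} if $\sigma_u\sigma_v$ takes the
same value for all $\sigma\in\Opt(G)$. Thus two optima that differ at a
vertex differ on its entire block. Write $\den A=|A|/n$ for the
{\em density\/} of $A\subseteq V$, and define
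\[
D(G)=\max_{\sigma,\tau\in\Opt(G)}d(\sigma,\tau),\qquad
z(G)=1-\max_{\text{blocks }B}\den B .
\]
In this section we bound $\E z$ from below and $\E D$ from above.

Throughout, $\alpha$ is fixed and exceeds a large absolute constant
$\alpha_0$, and $o(1)$ refers to $n\to\infty$. With $P_*\approx0.763$ the SK
ground state constant, set
\begin{equation}
\delta=\frac{2P_*}{3\sqrt\alpha},\qquad \theta=\frac{\delta}{1000},\qquad
\eta=\frac{\theta}{2000},\qquad \lambda=\alpha^{-3/4}.
\end{equation}
We take $\alpha_0$ large enough that $\delta\le1/100$ and
$\lambda\le\eta/1000$.

\subsection{Typical graphs}

We count each edge in both directions, and define the {\em mass\/} of a set
of directed edges to be its size divided by $\alpha n$. Let $m(A,B)$ be the
mass of the edges going from $A$ to $B$. Call a graph {\em typical\/} if it
has the following properties.
\begin{itemize}
\item[(T1)] The mass $2w/(\alpha n)$ of an optimal cut lies between
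$\frac12-2\delta$ and $\frac12-\delta$.
\item[(T2)] If $\den A,\den B\ge\lambda$, then
$0.99\den A\den B\le m(A,B)\le1.01\den A\den B$.
\item[(T3)] For every $A$, $m(A,A)\le\den A^2+3/\sqrt\alpha$.
\end{itemize}

A random graph with edge probability $(\alpha+o(1))/n$ is typical with high
probability. Indeed, by \cite[Theorem 1.2 and Remark 1.3]{DMS}, with high
probability
$|w/n-\alpha/4+P_*\sqrt\alpha/2|\le\epsilon(\alpha)\sqrt\alpha$, where
$\epsilon(\alpha)\to0$ as $\alpha\to\infty$. Changing $o(n)$ edges changes
$w$ by $o(n)$, so (T1) follows. For (T2), take sets of densities
$\lambda\le a\le b$. Then $\alpha n\,m(A,B)$ is a sum of independent
variables in $[0,2]$, with total mean $(1+o(1))\alpha abn$. By Chernoff's
bound, (T2) fails for these sets with probability at most
$2\exp(-c\alpha^{1/4}bn)$, with $c>0$ absolute. There are at most
$(e/\lambda)^{2bn}$ pairs of sets of these sizes, so a union bound suffices
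when $\alpha_0$ is large. For (T3), Bernstein's inequality bounds the
failure probability by $\exp(-(9/8-o(1))n)$ for each of the $2^n$ sets.

We need two consequences of (T2). First, by enlarging $A$ if necessary,
\begin{equation}
\label{eq:small}
m(A,V)\le1.01(\den A+\lambda),\qquad m(A,A)\le1.01(\den A+\lambda)^2
\end{equation}
for every $A$. Second, suppose that a set $W$ with $\den W\ge3\lambda$ is
partitioned in any way. Let $\ell$ be the density of the vertices of $W$
outside the largest part, and $M$ the mass of the edges joining different
parts. Then
\begin{equation}
\label{eq:split}
M\ge0.4\den W(\ell-\lambda).
\end{equation}
To see this, assume $\ell\ge\lambda$. Let $A$ be the largest part if its
density is at least $\den W/3$. Otherwise let $A$ be a union of parts with
density between $\den W/3$ and $2\den W/3$. In both cases $A$ and
$W\setminus A$ have density at least $\lambda$, and the product of their
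densities is at least $\frac29\ell\den W$. Now use
$M\ge2m(A,W\setminus A)$ and (T2).

\subsection{Adding and removing one edge}

Widths are integers, and one edge changes each of them by at most one. This
gives three rules.
\begin{itemize}
\item[(E1)] Let $e$ be a non-edge that some optimum does not cut. Then
$\Opt(G+e)$ consists of the optima of $G$ that do not cut $e$.
\item[(E2)] Let $e$ be an edge that some optimum cuts. Then
$w(G-e)=w(G)-1$, and $\Opt(G-e)$ consists of the optima of $G$ that cut $e$.
\item[(E3)] Let $e$ be an edge that no optimum cuts. Then $\Opt(G-e)$
consists of $\Opt(G)$ and the bisections of width $w(G)+1$ in $G$ that cut
$e$.
\end{itemize}

Let $(u,v)$ be a uniform ordered pair of distinct vertices, independent of
$G$. If $uv$ is already an edge, $G+uv$ means $G$. When the edges of $G$ are
independent with probability $p'$, conditioning on the presence of an edge
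is the same as adding it. Hence for any function $f$,
\begin{equation}
\label{eq:mecke}
\E f(G+uv,u,v)=\frac1{p'n(n-1)}\,\E\sum_{(x,y)}f(G,x,y),
\end{equation}
where the sum runs over the directed edges of $G$.

We will need this identity after a mild conditioning, so we make it a
definition. Call a random graph $G$, given for an infinite sequence of even
$n$, {\em stationary\/} if it is always typical and
\begin{equation}
\label{eq:add}
\E f(G+uv,u,v)=\frac1{\alpha n}\,\E\sum_{(x,y)}f(G,x,y)+o(1)
\end{equation}
uniformly over functions $f$ with values in $[0,1]$. The pair $uv$ is
already an edge with probability $O(1/n)$. So, taking
$f(G,x,y)=g(G-xy,x,y)$, we also have
\begin{equation}
\label{eq:remove}
\E g(G,u,v)=\frac1{\alpha n}\,\E\sum_{(x,y)}g(G-xy,x,y)+o(1).
\end{equation}

Stationary graphs are obtained as follows. Let $G$ have independent edges
with probability $(\alpha+o(1))/n$, and let $\psi=\psi_n$ take values in
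$[0,1]$ and satisfy
\begin{equation}
\label{eq:weight}
\liminf\E\psi(G)>0,\qquad \E|\psi(G+uv)-\psi(G)|\to0.
\end{equation}
Then {\em reweighting the law of $G$ by $\psi$, and conditioning on
typicality, gives a stationary graph.} Indeed, (\ref{eq:mecke}) and the
concentration of the number of edges show that $G$ and $G+uv$ are at total
variation distance $o(1)$. So $\tilde\psi=\psi\,1_{\rm typical}$ also
satisfies (\ref{eq:weight}). Apply (\ref{eq:mecke}) to $\tilde\psi f$,
replace $\tilde\psi(G+uv)$ by $\tilde\psi(G)$ on the left, and divide by
$\E\tilde\psi(G)$. The basic example is $\psi=1$.

\subsection{The cost of a new edge}

Let $G$ be stationary. Let $a(G)$ be the fraction of vertex pairs cut by
{\em every\/} optimum, and $b(G)$ the mass of edges cut by {\em some\/}
optimum. By (E2) and (E3), an edge $e$ is cut by some optimum of $G$ exactly
when it is cut by every optimum of $G-e$. So (\ref{eq:remove}) gives
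\begin{equation}
\label{eq:ab}
\E a=\E b+o(1).
\end{equation}
A pair inside the largest block is cut by all optima or by none. A given
optimum cuts at least half of all pairs, and each vertex lies in $n/2$ of
these. Using (T1) and (\ref{eq:small}), we get
\[
a\ge\tfrac12-z-o(1),\qquad b\le\tfrac12-\delta+2.02(z+\lambda).
\]
On the other hand, two bisections at distance $D$ both cut a fraction
$\frac12-D(1-D)+o(1)$ of the pairs. Hence $a\le\frac12-D/2+o(1)$, while
$b\ge\frac12-2\delta$. Inserting these bounds in (\ref{eq:ab}), we find for
large $n$ that
\begin{equation}
\label{eq:zD}
\E z\ge\delta/4,\qquad \E D\le4\delta+o(1).
\end{equation}

The first inequality does not yet say that any two optima are far apart. The
vertices outside the largest block could each be movable by some small
rearrangement. Excluding this is the main part of the proof.

\section{Solution Cluster Structure}
\label{sec:cluster}

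Following~\cite{PIGSB}, two optima are {\em $r$-adjacent\/} if their
distance $d$ is at most $r$, and {\em clusters\/} are the connected
components of this relation. Define the {\em gap\/} $\Gamma(G)$ to be the
least $r$ for which there is only one cluster. Clearly $\Gamma\le D$.
Replica symmetry is the statement that $\Gamma\to0$ in probability.

\begin{theorem}
\label{th:main}
There are absolute constants $\alpha_0,c,C>0$ with the following property.
Fix $\alpha\ge\alpha_0$ and draw $G$ from ${\cal G}_{np}$ with
$p(n-1)=\alpha$. For all sufficiently large even $n$,
\[
\P\Bigl(\Gamma>\frac c{\sqrt\alpha}\Bigr)\ge\frac c{\sqrt\alpha}
\qquad\text{and}\qquad
\frac c{\sqrt\alpha}\le\E\Gamma\le\E D\le\frac C{\sqrt\alpha}.
\]
\end{theorem}

In the next two subsections, $G$ is any stationary graph. We first show that
graphs with $D\le\eta$ account for at most half of $\E z$. We then show
that when $D>\eta$, the set on which two extreme optima disagree is usually
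rigid. We write $\E[Y;{\cal A}]$ for $\E[Y1_{\cal A}]$.

\subsection{$D\le\eta$}
\label{sec:narrow}

The idea is that a new edge can join two movable vertices so that they move
together. If this happened often, the small blocks would contain more edges
than a typical graph allows.

\subsubsection{Hinges are rare}

Call an ordered pair $(u,v)$ of distinct vertices a {\em hinge\/} of $G$ if
there are optima $\tau,\tau'$ with
\[
h(\tau,\tau')\le3\eta,\qquad \tau_u=\tau_v=+1,\qquad \tau'_u=\tau'_v=-1 .
\]
Let $q$ be the probability, over both $G$ and the pair, that a uniform pair
is a hinge.

Suppose a non-edge $uv$ is a hinge. By (E1), $u$ and $v$ lie in one block of
$G+uv$, and $\tau,\tau'$ remain optimal. That block therefore has density at
most $3\eta$. By (\ref{eq:add}), $q$ is at most $o(1)$ plus the expected
mass of the edges of $G$ that lie inside blocks of density at most $3\eta$.

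These blocks have total density at most $z+3\eta$. Collect them into groups
of density between $3\eta$ and $6\eta$, with one leftover group of density
below $3\eta$. By (T2) and (\ref{eq:small}), the mass inside the groups is
at most
\[
1.01\cdot6\eta\,(z+3\eta)+1.01(3\eta+\lambda)^2\le7\eta z+30\eta^2 .
\]
Since $30\eta\le\delta/4\le\E z$, we conclude that
\begin{equation}
\label{eq:q}
q\le8\eta\,\E z+o(1).
\end{equation}

\subsubsection{Small rearrangements produce hinges}

Call a graph {\em narrow\/} if $D\le\eta$. For each narrow graph $G$,
typical or not, fix an optimum $\sigma=\sigma_G$, with sides $V_+$ and
$V_-$. Every optimum, or its negative, is within $h$-distance $\eta$ of
$\sigma$. Let $Z_\pm$ be the set of $v\in V_\pm$ for which some optimum
$\sigma^v$ with $h(\sigma,\sigma^v)\le\eta$ differs from $\sigma$ at $v$.
Put $z_\pm=\den{Z_\pm}$, and choose the sign of $\sigma_G$ so that
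$z_-\ge z_+$. The vertices outside $Z_+\cup Z_-$ lie in one block, so
\begin{equation}
\label{eq:zminus}
z\le2z_- .
\end{equation}
Any block that meets $Z_+\cup Z_-$ has density at most $\eta$.

It may happen that nearly all movable vertices are on one side, and that
they can only be moved one at a time. To handle this case we also consider
moves that cost one edge. For an optimum $\rho$ of $G$, let $A_G(\rho,r)$ be
the set of vertices $u$ with $\rho_u=+1$ for which there is a bisection
$\tau$ satisfying
\[
\tau_u=-1,\qquad h(\rho,\tau)\le r,\qquad
\text{$\tau$ has width at most $w(G)+1$ in $G$}.
\]
Abbreviate $A=A_G(\sigma_G,2\eta)$. We divide the narrow graphs with
$z_->\theta$ into three types.

\medskip\noindent{\em Type I: $z_+\ge\theta/2$.}
Take $u\in Z_+$ and $v\in Z_-$. The optima $\sigma^v$ and $\sigma^u$ show
that $(u,v)$ is a hinge, unless $\sigma^v$ also differs from $\sigma$ at
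$u$, or $\sigma^u$ also differs from $\sigma$ at $v$. The fraction of pairs
that are hinges is therefore at least
$z_+z_--\eta(z_++z_-)\ge z_-(z_+-2\eta)\ge\theta z_-/3$. Thus
\begin{equation}
\label{eq:I}
\E[z_-;\text{I}]\le3q/\theta .
\end{equation}

\medskip\noindent{\em Type II: $z_+<\theta/2$ and $\den A>\theta$.}
Here we create hinges by deleting an edge. Let $W=V_+\setminus Z_+$, so that
$\den W\ge0.49$. Let ${\cal T}$ be the set of bisections $\tau$ of width at
most $w(G)+1$ with $h(\sigma,\tau)\le2\eta$. Put two vertices of $W$ in the
same part if no member of ${\cal T}$ separates them. A part that meets $A$
has density at most $2\eta$, and $\den{A\cap W}\ge\theta/2$. So
$\ell\ge\theta/2$, whether or not the largest part meets $A$. By
(\ref{eq:split}), the edges joining different parts have mass at least
$0.09\theta$. Hence there is mass at least $0.045\theta$ of directed edges
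$(u,x)$ inside $W$ for which some $\tau\in{\cal T}$ has $\tau_u=-1$ and
$\tau_x=+1$.

Fix such $u$, $x$ and $\tau$. No optimum of $G$ cuts $ux$, since both ends
lie in $W$. By (E3), $\tau$ and all optima of $G$ are optimal in $G-ux$.
Take any $v\in Z_-$ with $\tau_v=-1$. These $v$ have density at least
$z_--2\eta\ge0.99z_-$. The optimum $\sigma^v$ equals $+1$ at $v$, and also
at $u$ because $u\notin Z_+$. Moreover $h(\sigma^v,\tau)\le3\eta$. So
$(u,v)$ is a hinge of $G-ux$.

Now apply (\ref{eq:remove}), with $g(G,u,x)$ the density of those $v$ for
which $(u,v)$ is a hinge of $G$. The left side is at most $q$, and the right
side is at least $0.04\,\theta\,\E[z_-;\text{II}]-o(1)$. Thus
\begin{equation}
\label{eq:II}
\E[z_-;\text{II}]\le25q/\theta+o(1).
\end{equation}

\medskip\noindent{\em Type III: $z_+<\theta/2$ and $\den A\le\theta$.}
We show that these graphs contribute little. Partition $V_-$ according to
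blocks. The largest part either misses $Z_-$ or has density at most $\eta$,
so $\ell\ge z_--\eta$. By (\ref{eq:split}), the edges inside $V_-$ that join
different blocks have mass
\begin{equation}
\label{eq:MIII}
M\ge0.2(z_--\eta-\lambda).
\end{equation}
Let $xy$ be such an edge, and put $G'=G-xy$. Since $\sigma$ does not cut
$xy$, some other optimum does. By (E2), $w(G')=w(G)-1$ and
$\Opt(G')\subseteq\Opt(G)$. So $G'$ is narrow, and one of $\pm\sigma_{G'}$,
say $\rho$, has $h(\rho,\sigma)\le\eta$.

We make two observations about $A_{G'}(\rho,\eta)$. First, it contains $x$
or $y$. Indeed $\rho$ cuts $xy$, while $\sigma$ equals $-1$ at both ends and
has width $w(G')+1$ in $G'$. Second, it is small. A bisection of width at
most $w(G')+1$ in $G'$ has width at most $w(G)+1$ in $G$, so
\[
A_{G'}(\rho,\eta)\subseteq A\cup\{v:\rho_v\ne\sigma_v\},
\]
and this set has density at most $\theta+\eta$.

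For any narrow graph $G'$, let $R(G')$ be the union of those of the two sets
$A_{G'}(\pm\sigma_{G'},\eta)$ whose density is at most $\theta+\eta$. For
other graphs let $R(G')$ be empty. We have shown that every edge $xy$
counted by $M$ has an end in $R(G-xy)$. But a uniform pair meets $R(G)$ with
probability at most $4(\theta+\eta)$. So (\ref{eq:remove}) gives
$\E[M;\text{III}]\le4(\theta+\eta)+o(1)$, and by (\ref{eq:MIII}),
\begin{equation}
\label{eq:III}
\E[z_-;\text{III}]\le21\theta+o(1).
\end{equation}

\medskip
The remaining narrow graphs have $z_-\le\theta$. Combining (\ref{eq:q}),
(\ref{eq:zminus}), (\ref{eq:I}), (\ref{eq:II}) and (\ref{eq:III}), and using
$\theta\le\E z/250$, we obtain
\[
\E[z;D\le\eta]\le44\theta+448\,\frac\eta\theta\,\E z+o(1)\le0.4\,\E z+o(1).
\]
Together with (\ref{eq:zD}), this shows that for large $n$,
\begin{equation}
\label{eq:wide}
\E[z;D>\eta]\ge\delta/8 .
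\end{equation}

\subsection{$D>\eta$}
\label{sec:wide}

Fix an ordering of all pairs of bisections. For any graph, let
$(\sigma,\sigma')$ now denote the first pair of optima with
$h(\sigma,\sigma')=D$. This pair divides $V$ into four {\em cells\/}
$V_{ij}=\{v:\sigma_v=i,\ \sigma'_v=j\}$. Since both bisections are balanced,
\[
\den{V_{++}}=\den{V_{--}}=\frac{1-D}2\ge\frac14,\qquad
\den{V_{+-}}=\den{V_{-+}}=\frac D2 .
\]
Partition each cell $W$ according to blocks. Call the largest part $Q_W$ its
{\em core\/}, and put $\ell_W=\den{W\setminus Q_W}$. Let $M_W$ be the mass
of the edges joining different parts of $W$. Every optimum is constant on
each core. We write $Q_{ij}$ and $\ell_{ij}$ when $W=V_{ij}$.

Suppose we add a new edge inside a cell. By (E1), the set of optima can only
shrink, and it keeps $\sigma$ and $\sigma'$. So $D$, the chosen pair and the
cells are all unchanged. Also, the ends of the new edge now lie in one
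block. Let $W$ be one of the four cells, and let $\phi\ge0$ be a function of
$D$, bounded independently of $n$. Apply (\ref{eq:add}) to $\phi(D)$ times
the indicator that $x$ and $y$ lie in $W$ and in the same block. This gives
$\E[\phi\den W^2]\le\E[\phi\,(m(W,W)-M_W)]+o(1)$, that is,
\begin{equation}
\label{eq:pivot}
\E[\phi\,M_W]\le\E\bigl[\phi\,\bigl(m(W,W)-\den W^2\bigr)\bigr]+o(1).
\end{equation}
In words, edges between the blocks of a cell can only come out of the cell's
surplus of edges. In a typical graph that surplus is small.

When $D>\eta$, every cell has density at least $500\lambda$, and
(\ref{eq:split}) gives $\ell_W\le\lambda+2.5M_W/\den W$. We combine this
with (\ref{eq:pivot}) in two ways. Taking $\phi=1_{D>\eta}$ and using (T3),
we get
\begin{equation}
\label{eq:bigcell}
\E[\ell_W;D>\eta]\le\frac{31}{\sqrt\alpha}\,\P(D>\eta)+o(1)
\qquad\text{for }W=V_{++},V_{--}.
\end{equation}
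Since $\den W$ is a function of $D$, we may also take
$\phi=D\,1_{D>\eta}/\den W^2$. Using (T2), we get for every cell
\begin{equation}
\label{eq:anycell}
\E\Bigl[D\,\frac{\ell_W}{\den W};D>\eta\Bigr]\le0.027\,\E[D;D>\eta]+o(1).
\end{equation}

The cores $Q_{++}$ and $Q_{--}$ have total density
$1-D-\ell_{++}-\ell_{--}$. If this exceeds $1/2$, every optimum puts them on
opposite sides, so they lie in one block and $z\le D+\ell_{++}+\ell_{--}$.
If not, then $D+\ell_{++}+\ell_{--}\ge1/2$. In both cases
$z\le2(D+\ell_{++}+\ell_{--})$. By (\ref{eq:wide}), (\ref{eq:bigcell}) and
Markov's inequality,
\begin{equation}
\label{eq:ED}
\frac\delta8\le\Bigl(2+\frac{124}{\eta\sqrt\alpha}\Bigr)\E[D;D>\eta]+o(1).
\end{equation}
Note that $\eta\sqrt\alpha$ is an absolute constant.

Call a graph {\em split\/} if $D>\eta$ and each of the cores
$Q_{++},Q_{+-},Q_{--}$ fills at least three quarters of its cell. Let $X=D$
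for split graphs, and $X=0$ otherwise. By (\ref{eq:anycell}) and Markov's
inequality,
\[
\E X\ge(1-3\cdot4\cdot0.027)\,\E[D;D>\eta]-o(1).
\]
So (\ref{eq:ED}) yields an absolute constant $c_0\in(0,1)$ such that
\begin{equation}
\label{eq:key}
\liminf_{n\to\infty}\E X\ge c_0\delta
\qquad\text{for every stationary graph.}
\end{equation}

It remains to see that split graphs have a gap. In a split graph,
\[
\den{Q_{++}},\den{Q_{--}}\ge\tfrac38(1-D)\ge\tfrac3{16},\qquad
\den{Q_{+-}}\ge\tfrac38D .
\]
We record three consequences.
\begin{itemize}
\item[(S1)] Suppose one optimum puts $Q_{++}$ and $Q_{+-}$ on the same side
and another separates them. Then the two agree on one core and disagree on
the other, so their distance $d$ is at least $3D/8$.
\item[(S2)] The three cores have total density at least $9/16$, so no
optimum puts all three on the same side.
\item[(S3)] Let $Q$ be $Q_{++}$ or $Q_{--}$. At least a fraction $D/8$ of
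all pairs join $Q$ to $Q_{+-}$. If $e$ is any such non-edge, then
$\Opt(G+e)$ is the set of optima of $G$ that put $Q$ and $Q_{+-}$ on the
same side. This follows from (E1), since $\sigma$ or $\sigma'$ is such an
optimum.
\end{itemize}
Both kinds of optima in (S1) occur, namely $\sigma$ and $\sigma'$. Hence
$\Gamma\ge3X/8$, and every split graph has $\Gamma>3\eta/8$. Also
$\P(\text{split})\ge2\,\E X$, because $D\le1/2$. Applying (\ref{eq:key}) and
(\ref{eq:zD}) with the weight $\psi=1$ proves Theorem~\ref{th:main}.

\subsection{The graph process and excited states}
\label{sec:process}

Give each pair of vertices an independent uniform label in $[0,1]$. Let
$G_t$ consist of the pairs with label at most $p+t/\binom n2$, where
$p(n-1)=\alpha$. Thus $G_0$ is drawn from ${\cal G}_{np}$, and $t$ is the
expected number of edges added to it.

We claim that almost every starting graph soon recovers its chance of being
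split. Precisely, if $t_0\ge0$, $t\to\infty$ and $t_0+t=o(n)$, then
\begin{equation}
\label{eq:cond}
\E[X(G_{t_0+t})\mid G_{t_0}]\ge c_0\delta/2\qquad\text{with high probability.}
\end{equation}

The proof uses the Fourier expansion of a function $F$ of independent edges
of probability $p'$ (see~\cite[Chapter 8]{OD}). Write
$F=\sum_S\hat F(S)\chi_S$, where $\chi_S$ is the product over $e\in S$ of
the edge indicators, each normalized to mean zero and variance one. For a
uniform pair $e$, orthonormality gives
\begin{equation}
\label{eq:fourier}
\E\bigl(F(G+e)-F(G)\bigr)^2=\frac1{p'\binom n2}\sum_S|S|\,\hat F(S)^2 .
\end{equation}

Let ${\cal B}$ be the event that the inequality in (\ref{eq:cond}) fails,
and suppose that $\P({\cal B})$ is bounded away from zero along a
subsequence. Define $\psi(G_{t_0+t})=\P({\cal B}\mid G_{t_0+t})$. Let
$p_1<p_2$ be the edge probabilities at the two times. Conditional
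expectation given $G_{t_0+t}$ maps $\chi_S(G_{t_0})$ to
$\kappa^{|S|}\chi_S(G_{t_0+t})$, where
\[
\kappa^2=\frac{p_1(1-p_2)}{p_2(1-p_1)}\le\frac{p_1}{p_2}.
\]
Therefore
$\sum_S|S|\hat\psi(S)^2\le\max_kk\kappa^{2k}\le1/(1-\kappa^2)\le p_2/(p_2-p_1)$.
So for $F=\psi$ the left side of (\ref{eq:fourier}) is at most $1/t$, and
(\ref{eq:weight}) holds along the subsequence. Reweighting by $\psi$ gives
the law of $G_{t_0+t}$ conditional on ${\cal B}$. By (\ref{eq:key}),
$\liminf\E[X(G_{t_0+t})\mid{\cal B}]\ge c_0\delta$. This contradicts the
definition of ${\cal B}$, and proves (\ref{eq:cond}).

We now draw two conclusions that hold with high probability. From here on,
$\alpha_0$ is as in Theorem~\ref{th:main}, and the absolute constant $c>0$
is decreased as needed.

\begin{theorem}
\label{th:process}
Fix $\alpha\ge\alpha_0$ and let $\omega=\omega(n)\to\infty$. With high
probability, there is a time $t\in[0,\omega]$ at which
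$\Gamma(G_t)>c/\sqrt\alpha$.
\end{theorem}

We may assume that $\omega=o(n)$. Fix an integer $L$, and inspect the
process at the times $j\omega/L$ for $0\le j\le L$. By (\ref{eq:cond}) and
the Markov property, outside an event of probability $o(1)$, each graph
after the first is split with conditional probability at least $c_0\delta$
given the earlier ones. The probability that none is split is thus at most
$(1-c_0\delta)^L+o(1)$. Since $L$ is arbitrary, this proves
Theorem~\ref{th:process}.

\begin{theorem}
\label{th:valleys}
Fix $\alpha\ge\alpha_0$, and let $K\to\infty$ with $K=o(n)$. With high
probability, $G_0$ has at least $\exp(cK/\alpha)$ bisections of width at
most $w(G_0)+K$ whose pairwise distances $d$ exceed $c/\sqrt\alpha$.
\end{theorem}

The reason is that the optimum avoids new edges by jumping between distant
states, and a short list of states would not offer enough choice.

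Put $\gamma=c_0\delta/32$ and $\varepsilon=\gamma/4$. Let $G'=G_0\cup H$,
where $H$ is an independent random graph with edge probability
$K/(n(n-1))$. Then $H$ has $K/2$ edges on average, and $(G_0,G')$ has the
law of $(G_0,G_t)$ with $t=(1-p)K/2$. By (\ref{eq:cond}), with high
probability $G_0$ is typical and $\E[X(G')\mid G_0]\ge16\gamma$. Fix such a
$G_0$. All probabilities below are conditional on it.

Let ${\cal N}$ be a maximal family of bisections of width at most
$w(G_0)+K$ in $G_0$, with pairwise distances greater than $\varepsilon$.
List it in some order. If $J$ is obtained by adding at most $K$ edges to
$G_0$, every optimum of $J$ has width at most $w(G_0)+K$ in $G_0$. It is
therefore within distance $\varepsilon$ of a member of ${\cal N}$. Let
$\tau(J)$ be the first member of ${\cal N}$ that is within distance
$\varepsilon$ of $\Opt(J)$. For other graphs $J$, let $\tau(J)$ be any fixed
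member. We will use the fact that two bisections within distance
$\varepsilon$ cut the same pairs, apart from a fraction $2\varepsilon$.

With probability $1-o(1)$, $H$ has at most $K-1$ edges. In that case we
count the non-edges $e$ of $G'$ that are not cut by $\tau(G'+e)$. Let $\rho$
be an optimum of $G'$ within distance $\varepsilon$ of $\tau(G')$.

If $\rho$ does not cut $e$, then $\rho\in\Opt(G'+e)\subseteq\Opt(G')$, and
so $\tau(G'+e)=\tau(G')$. These pairs contribute a fraction at least
$\frac12-2\varepsilon-o(1)$.

If $G'$ is split, there are more. By (S2), $\rho$ separates $Q_{+-}$ from
one of the other two cores, say $Q$. The pairs joining $Q$ to $Q_{+-}$ are
cut by $\rho$, so they have not yet been counted. By (S3), all such
non-edges $e$ give the same set $\Opt(G'+e)$, and hence the same
$\tau(G'+e)$. This bisection is within distance $\varepsilon$ of one that
cuts none of them. So they contribute a further fraction at least
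$D/8-2\varepsilon-o(1)$. Altogether, for a uniform pair $e$,
\begin{equation}
\label{eq:bias}
\P\bigl(\tau(G'+e)\text{ does not cut }e\bigr)
\ge\frac12+\frac{\E X(G')}8-4\varepsilon-o(1)\ge\frac12+\gamma-o(1).
\end{equation}

Let $U_\tau$ be the number of edges of $H$ that $\tau$ does not cut. By
(\ref{eq:mecke}) applied to $H$, the left side of (\ref{eq:bias}) equals
$(2/K)\,\E U_{\tau(G')}$. For each fixed $\tau$, the variable $U_\tau$ is
binomial with mean at most $K/4$. By Jensen's inequality and
$e^\gamma-1\le\gamma+\gamma^2$,
\[
\E U_{\tau(G')}\le\frac1\gamma\log\sum_{\tau\in{\cal N}}\E e^{\gamma U_\tau}
\le\frac{\log|{\cal N}|}\gamma+(1+\gamma)\frac K4 .
\]
Comparing with (\ref{eq:bias}) gives $\log|{\cal N}|\ge(\gamma^2/4-o(1))K$,
which proves Theorem~\ref{th:valleys}.

\section{Discussion and Conclusions}
\label{sec:discussion}

The optimal bisections of a sparse random graph form one cluster with high
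probability when $\alpha<2\log2$, and we have shown that this fails at every
large constant $\alpha$. So the change in solution structure anticipated
in~\cite{PIGSB} does take place. It is a delicate one. By
Theorem~\ref{th:main}, a gap of size $r$ has probability at most
$C/(r\sqrt\alpha)$. Gaps much larger than $1/\sqrt\alpha$ are therefore
rare, unlike the gaps in random satisfiability, which hold with high
probability.

Fragmentation has an algorithmic consequence. Write
$d(\Opt,\Opt')$ for the least distance between a member of $\Opt$ and a
member of $\Opt'$.

\begin{theorem}
\label{th:chaos}
Fix $\alpha\ge\alpha_0$, draw $G$ from ${\cal G}_{np}$ with $p(n-1)=\alpha$,
and let $e,e'$ be independent uniform pairs. For all sufficiently large even
$n$,
\[
\E\,d\bigl(\Opt(G+e),\Opt(G+e')\bigr)\ge c\,\alpha^{-3/2}.
\]
Moreover, if each coordinate of $F(G)\in\mathbb R^n$ is a polynomial of
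degree at most $cn/\sqrt\alpha$ in the edge indicators, then
\[
\E\min_{\sigma\in\Opt(G)}\|F(G)-\sigma\|^2\ge c\,\alpha^{-3/2}n .
\]
\end{theorem}

For the first part, let $G$ be typical and split. By (S3), with probability
at least $(D/8)^2-o(1)$, the pair $e$ is a non-edge joining $Q_{++}$ to
$Q_{+-}$ and $e'$ is a non-edge joining $Q_{--}$ to $Q_{+-}$. Every optimum
of $G+e$ then puts $Q_{++}$ and $Q_{+-}$ together. By (S2), every optimum of
$G+e'$ separates them. By (S1), Jensen's inequality and (\ref{eq:key}), the
expected distance is at least
$\frac3{512}(\E X)^3-o(1)\ge c_1\alpha^{-3/2}$, with $c_1>0$ absolute.

The second part uses the stability of low-degree polynomials, as
in~\cite{GJW,HS}. Let $k$ be the degree. We may assume that the expectation
in the statement is at most $n$, so that $\E\|F\|^2\le4n$. Then
(\ref{eq:fourier}) gives $\E\|F(G+e)-F(G)\|^2\le8k/\alpha$. Let
${\rm err}(G)$ be the smaller of $1$ and
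$\min_{\sigma\in\Opt(G)}\|F(G)-\sigma\|^2/n$. Since
$d(\sigma,\tau)\le\min(1,\|\sigma-\tau\|^2/4n)$, the triangle and
Cauchy--Schwarz inequalities give
\begin{align*}
d\bigl(\Opt(G+e),\Opt(G+e')\bigr)\le{}&{\rm err}(G+e)+{\rm err}(G+e')\\
&+\frac{\|F(G+e)-F(G)\|^2+\|F(G+e')-F(G)\|^2}{n}.
\end{align*}
The graphs $G$ and $G+e$ are at total variation distance $o(1)$, so
\[
c_1\alpha^{-3/2}\le2\,\E\,{\rm err}(G)+\frac{16k}{\alpha n}+o(1).
\]
For $k\le c_1n/(32\sqrt\alpha)$ and large $n$, this gives
$\E\,{\rm err}(G)\ge c_1\alpha^{-3/2}/5$, which completes the proof.

Thus polynomials of sublinear degree cannot locate an optimal bisection to
within $o(n)$ vertices in mean square. This concerns the position of the
optimum. It does not prevent an algorithm from approximating the width.

Several questions remain. The constant $\alpha_0$ supplied by our proof is
very large, and reaching the predicted value $1.472$ will need other ideas.
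We obtain two clusters of exact optima, whereas the one-step RSB scenario
described in~\cite{PIGSB} has many. Theorem~\ref{th:valleys} provides many
distant states, but it allows them to lie above the optimum and does not
show that barriers separate them. We expect that for each fixed large
$\alpha$, the number of clusters tends to infinity in probability when
$n\to\infty$ and then $r\to0$.

Finally, the argument uses little that is particular to bisection. It needs
integer costs, an even spread of edges, and an optimum that cuts a smaller
share of the existing edges than of all pairs. Maximum cut and the $\pm J$
spin glass have analogous features, and are natural next cases for the
method.

\end{document}
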